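# Exponential Slowdown of the Multilevel Trust Region Algorithm on Nearly Orthogonal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexandrov's multilevel algorithm sweeps through $M$ blocks of equations and takes, for each block, a Brent substep truncated to a common trust region radius. Without truncation, one sweep solves any nonsingular linear system. We ask how many sweeps are needed with it.

Let $S(M,\kappa)$ be the worst ratio of the $M$-block iteration count to the one-block count, at the same fixed radius, on linear systems with condition number at most $\kappa$. For unrestricted $\kappa$ it lies between $2^{M-1}$ and $2^M$, and it remains exponential in $M$ for every fixed $\kappa>1$. The transition is sharp: for $\kappa=\exp(a/\ln M)$, the ratio is polynomially bounded if and only if $a\le\pi^2/2$.

The phenomenon does not depend on a cap on the radius. With the usual halving and doubling rule and a suitable initial radius, it occurs for smooth systems whose Jacobian is everywhere within $O(M^{-1/2})$ of one nearly orthogonal matrix. Finally, for linear systems with one equation per block, some order of the equations reduces the ratio to $C(\kappa)\sqrt M$.

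# 1 Preliminaries

This study concerns the cost of the multilevel trust region algorithm of Alexandrov [2] for

**Problem NLEQ:** given $F:\mathbb R^n\to\mathbb R^n$, find $x_*$ with $F(x_*)=0$,

and especially for its simplest case,

**Problem LIN:** $F(x)=A(x-x_*)$, with $A$ nonsingular.

The algorithm is meant for systems whose blocks come from separate sources and must be processed separately. On problem LIN its models are exact and no step is rejected. Whatever is lost there, in comparison with the ordinary trust region method, is caused by the division into blocks. We determine how large this loss can be.

The rest of this section states the algorithm, the results and the background. Section 2 puts the iteration in triangular form. Section 3 constructs the slow systems, and Section 4 proves the main theorem. Section 5 treats the radius update and the order of the equations. Section 6 concludes.

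## 1.1 General Introduction

Let $F$ be divided into blocks $F_1,\dots,F_M$ with Jacobians $J_1,\dots,J_M$. The merit function is
$$P(x)=\sum_{k=1}^M\rho_k\cdots\rho_{M-1}\|F_k(x)\|^2 .$$
The following combines Algorithms 2.2–2.4 of [2] with the truncated Brent step of its Section 2.2.2.

**Algorithm 1.1** Choose $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$, $\beta\in(0,1)$, $0<\delta_{\min}\le\delta_{\max}$, a point $x=x_0$ and a radius $\delta\le\delta_{\max}$. Set all $\rho_k=1$. Repeat:

1. *Sweep.* Set $y_0=x$. For $k=1,\dots,M$, let $b_k$ be the shortest $s$ with
$$F_k(y_{k-1})+J_k(y_{k-1})s=0,\qquad J_j(y_{j-1})s=0\quad(j<k).$$
Set $s_k=\min\{1,\delta/\|b_k\|\}\,b_k$ and $y_k=y_{k-1}+s_k$.
2. *Penalty parameters.* Put $d_k=\|F_k(x)\|^2-\|F_k(y_{k-1})+J_k(y_{k-1})s_k\|^2$ and $pred_1=d_1$. For $k=1,\dots,M-1$: if $d_{k+1}<-\rho_k\,pred_k/2$, reset $\rho_k=\beta-2d_{k+1}/pred_k$; then put $pred_{k+1}=d_{k+1}+\rho_k\,pred_k$.
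3. *Evaluation.* Put $pred=pred_M$ and $ared=P(x)-P(y_M)$. If $ared<\eta_1pred$, replace $\delta$ by $\alpha_1\delta$. Otherwise set $x=y_M$, and replace $\delta$ by $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta\}\}$ if $ared\ge\eta_2pred$, and by $\max\{\delta_{\min},\delta\}$ if not.

For a block of one equation, the truncated Brent, Levenberg–Marquardt and Cauchy substeps coincide. The lower bounds in our theorems use only such blocks, so they hold for all three choices.

Consider problem LIN with initial radius $\delta=\delta_{\max}$. The radius then stays constant (Proposition 2.1). Let $T$ be the number of iterations needed to reach $x_*$, and let $D=\|x_0-x_*\|/\delta$. With one block, the iterates move straight to $x_*$ and $T=\lceil D\rceil$.

**Definition 1.1** The *slowdown* $S(M,\kappa)$ is the supremum of $T/\lceil D\rceil$ over all dimensions, all $A$ with $\|A\|\|A^{-1}\|\le\kappa$, all divisions into $M$ blocks, all $x_0\ne x_*$ and all $\delta>0$.

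Our results are as follows.

1. $2^{M-1}\le S(M,\infty)\le2^M-1$ (Theorem 4.1).
2. For $\kappa=e^\lambda$ with $0<\lambda\le1$, the growth rate of $\ln S(M,\kappa)$ per block is $e^{-\pi^2/(2\lambda)}$, up to powers of $\lambda$ (Theorem 4.2). This gives the threshold $\ln\kappa=\pi^2/(2\ln M)$ (Corollary 4.1).
3. With halving and doubling and a suitable initial radius, exponential running time occurs on almost linear systems even if $\delta_{\max}=\infty$ (Theorem 5.1).
4. For problem LIN with one equation per block, some order has $T\le1+C(\kappa)\sqrt n\,D$ (Theorem 5.2).

## 1.2 Historical Background

The untruncated sweep is due to Brent [3], who replaced the Gaussian elimination in Brown's method [4] by orthogonal elimination. Alexandrov [2] added the trust regions and the nested penalty function, using the update of El-Alem [7]. Her theory concerns termination and gives no iteration count. Her experiments show a strong dependence on the initial radius and on the order of the equations.

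Worst-case examples for trust region methods, such as those in [5], measure the dependence on the stopping tolerance. In ours the tolerance plays no role. They are closer in spirit to the Klee–Minty cube [9]. We know of no earlier estimate of $S(M,\kappa)$.

Several ideas are borrowed.

- On problem LIN the sweep is an implicit Euler step for a relay system. Such steps are studied by Acary and Brogliato [1]. The Lyapunov argument of Lemma 4.1 is a discrete form of the diagonal stability criterion for sliding modes [8].
- Edelman and Mascarenhas [6] showed that the perturbation theory of the Cholesky factor loses a factor $\log n$ in the spectral norm. Lemma 4.2 is an angular estimate of that kind, with an explicit constant. Its proof uses the Toda flow [13] and the multiplier bound of Mathias [11].
- Recursive paving as a way of ordering equations is due to Kashin. It appears in Oswald and Zhou [12, Theorem 3], for the SOR method.

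## 1.3 Theoretical Background

We use three known results.

**Lemma 1.1** Let $a$ be analytic in the unit disc, with $c_1\le|a|\le c_2$ and $c_1>0$. Then each finite lower triangular Toeplitz matrix of Taylor coefficients of $a$ has its singular values in $[c_1,c_2]$.

Indeed, the matrix and its inverse are compressions of multiplication by $a$ and by $1/a$ on the Hardy space $H^2$.

**Lemma 1.2** (Kantorovich's inequality) If $G$ is symmetric with spectrum in $[1,1+x]$, then
$$G_{ii}(G^{-1})_{ii}\le1+\frac{x^2}{4(1+x)}.$$

**Theorem 1.1** For each $\eta>0$ there is an integer $r$ with the following property. The index set of any symmetric matrix $X$ with zero diagonal can be split into at most $r$ sets $I$ with $\|X_{II}\|\le\eta\|X\|$.

Reference: Marcus, Spielman and Srivastava [10, Theorem 6.1].

**Notation.** Norms are Euclidean or spectral. The (block) diagonal part of $L$ is $\operatorname{diag}L$. The set $\operatorname{Sgn}y$ is $\{y/\|y\|\}$ if $y\ne0$, and the closed unit ball if $y=0$. The letters $c,C$ denote positive constants, which are absolute in Sections 3 and 4. For $0<\lambda\le1$ we write
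$$\Lambda=\exp\big(\pi^2/(2\lambda)\big).$$

# 2 The Multilevel Algorithm on Linear Systems

**Proposition 2.1** Suppose $F(x)\ne0$ and the sweep from $x$ is defined. Then $pred>0$ and no penalty parameter decreases. For problem LIN, $ared=pred$.

**Proof:** Let $k$ be the first index with $F_k(x)\neq0$. The earlier substeps vanish, so $pred_j=0$ and $\rho_j$ is unchanged for $j<k$, and $pred_k=d_k>0$. From there on, step 2 gives $pred_{j+1}\ge\rho_j\,pred_j/2>0$. A parameter is reset only when $\rho_j<-2d_{j+1}/pred_j$, so a reset increases it.

For problem LIN, the substeps after the $j$-th lie in the null space of $J_j$. Hence the model value of block $j$ equals $F_j(y_M)$. □

For problem LIN, factor $A=LQ$ with $Q$ orthogonal and $L$ block lower triangular. Put
$$z=Q(x-x_*),\qquad N=(\operatorname{diag}L)^{-1}L,$$
and divide $z$ into blocks $z_1,\dots,z_M$ to match.

**Proposition 2.2** For $k=1,\dots,M$ in turn, the sweep replaces $z_k$ by the point $z_k^+$ of the ball of radius $\delta$ about $z_k$ that is nearest to the *target* $-\sum_{j<k}N_{kj}z_j^+$. Equivalently, $z^+$ is the unique vector satisfying
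$$z^+=z-\delta\sigma\quad\text{with}\quad\sigma_k\in\operatorname{Sgn}\,(Nz^+)_k,\quad k=1,\dots,M.\tag{2.1}$$

**Proof:** The null space conditions say that substep $k$ leaves $z_1,\dots,z_{k-1}$ unchanged. The equation of block $k$ says that $b_k$ carries $z_k$ to its target. Since $b_k$ is shortest, it changes no later block. Truncation gives the first description.

If $u$ is the target, then $(Nz^+)_k=z_k^+-u$. The $k$-th condition in (2.1) is therefore the optimality condition for the strictly convex function $y\mapsto\delta\|y-u\|+\frac12\|y-z_k\|^2$. Its minimizer is the nearest point just described. □

In particular, once $z_1,\dots,z_k$ all vanish, they remain zero.

# 3 Construction of Slow Systems

In this section every block is one equation, $x_*=0$, and $A$ is unit lower triangular. Thus $z=x$ and $N=A$. We allow any radii $\delta_1,\delta_2,\ldots\in(0,\Delta]$ in successive sweeps, and put $\tau_i=\delta_1+\dots+\delta_i$.

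## 3.1 A Banded System

Take the unknowns $\zeta=(w_0,u_1,w_1,\dots,u_q,w_q)$ and the equations
$$w_0=0,\qquad u_j-6w_{j-1}=0,\qquad w_j+u_j-6w_{j-1}=0\qquad(j=1,\dots,q).\tag{3.1}$$
Call the matrix $N_0$, and let $\zeta^0=(6\Delta,0,\dots,0)$.

The absolute row sums of $N_0$ are at most $8$, and its absolute column sums are at most $13$. If $a_j,b_j$ are the residuals of the $j$-th pair of equations, then $w_j=b_j-a_j$ and $u_j=a_j+6w_{j-1}$. Hence $B=N_0^{-1}-I$ has absolute row sums at most $12$ and absolute column sums at most $7$. It follows that $\|B\|<10$ and $\|N_0\|\|N_0^{-1}\|\le104$.

**Lemma 3.1** Start at $\zeta^0$, and let $H_j=(3+(3/2)^j)\Delta$. For $1\le j\le q$, we have $u_j=w_j=\tau_i$ after sweep $i$ whenever $\tau_i\le H_j$.

**Proof:** Write $w_j(i)$ for the value after sweep $i$. Consider the statement
$$w_{j-1}(i)\ge\tau_i/3\quad\text{whenever }\tau_i\le H_j.\tag{3.2}$$
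It holds for $j=1$, because $w_0(i)=\max\{6\Delta-\tau_i,0\}$ and $H_1=4.5\Delta$.

Suppose it holds for $j$, and let $\tau_i\le H_j$. The target of $u_j$ in sweep $i$ is at least $2\tau_i$, so induction on $i$ gives $u_j(i)=\tau_i$. The target of $w_j$ is then at least $\tau_i$, so $w_j(i)=\tau_i$ as well.

It remains to deduce (3.2) for $j+1$. This is clear when $\tau_i\le H_j$. Otherwise let $\tau_l$ be the last partial sum not exceeding $H_j$, so that $\tau_l>H_j-\Delta$. No unknown moves by more than the radius in a sweep, so
$$w_j(i)\ge\tau_l-(\tau_i-\tau_l)\ge2(H_j-\Delta)-\tau_i .$$
This is at least $\tau_i/3$ when $\tau_i\le\frac32(H_j-\Delta)=H_{j+1}$. □

More than $(3/2)^q$ sweeps are therefore needed. For example, 101 equations with condition number at most 104, started six radii from the solution, take more than $6\cdot10^8$ iterations. The one-block algorithm takes six.

A stopping tolerance below $\delta_1/2$ does not help. While $w_q=\tau_i$, one of the last two residuals has modulus at least $\tau_i/2$.

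## 3.2 A Nearly Orthogonal Amplifier

To lower the condition number, we shall replace each unknown of (3.1) by a group of unknowns that move in step. The next lemma supplies the group.

**Lemma 3.2** Let $0<\lambda\le1$ and $R=80/\lambda^2$. There are an integer $m\le C\lambda^{-5}\Lambda$, a unit lower triangular $m\times m$ matrix $W$, vectors $v,\chi,o\in\mathbb R^m$ and an index set $E$ such that:

(a) $Wv=\chi+o$;

(b) for $i\in E$, $\chi_i=\pm1$, $\chi_iv_i\ge1$ and $o_i=0$; for $i\notin E$, $\chi_i=v_i=0$ and $|o_i|\le1/8$; and $\chi_1=1$;

(c) $\|v\|\ge R\|\chi\|$;

(d) the singular values of $W$ lie in $[e^{-\lambda/2}+\lambda^2/8,\ e^{\lambda/2}-\lambda^2/8]$.

**Proof:** *The power series.* Define $\gamma$ by $\pi\gamma=\lambda/(1+\lambda)$, and put $\psi(\omega)=2\gamma\arctan\omega$. In the unit disc $|\operatorname{Re}\psi|\le\pi\gamma/2$, so $|\cosh\psi|\le e^{\pi\gamma/2}\le2$. Define
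$$\chi(\omega)=\frac1{1+\omega^2},\qquad v(\omega)=\frac{\chi(\omega)}{\cosh\psi(\omega)},\qquad o(\omega)=\chi(\omega)\tanh\psi(\omega).$$
Then $e^\psi v=\chi+o$. The series $\chi$ and $v$ are even, and $o$ is odd. Moreover
$$v(iy)=\frac{\sec(2\gamma\operatorname{artanh}y)}{1-y^2}.$$
The Taylor coefficients of $\sec$ and $\operatorname{artanh}$ are nonnegative. So the coefficient of $\omega^{2j}$ in $v$ has modulus at least one and sign $(-1)^j$, which is the corresponding coefficient of $\chi$.

*Growth of $v$.* A superscript $(g)$ denotes truncation to degrees below $2g$, and we identify polynomials with their coefficient vectors. Note that $\|\chi^{(g)}\|=\sqrt g$. We have
$$\cosh\psi\cdot v^{(g)}=\chi^{(g)}+f,$$
where $f$ has no terms of degree below $2g$ and $\|f\|_{H^2}\le2\|v^{(g)}\|$.

Put $y=\tanh(\pi/(4\gamma))$ and $\ell=(1-y^2)^{-1}$. Then
$$\ell=\cosh^2(\pi/(4\gamma))\le e^{\pi/(2\gamma)}=e^{\pi^2/2}\Lambda .$$
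Since $\psi(iy)=i\pi/2$, the function $\cosh\psi$ vanishes at $iy$. Evaluating there and using the Cauchy–Schwarz inequality,
$$\ell(1-y^{2g})=\chi^{(g)}(iy)=|f(iy)|\le2\|v^{(g)}\|\,y^{2g}\sqrt\ell .$$
Also $y^{-2g}\ge e^{t}$, where $t=g/\ell$. Hence, for $t\ge1$,
$$\frac{\|v^{(g)}\|}{\sqrt g}\ge\frac{e^t-1}{2\sqrt t}\ge\frac{t^2}{12}.$$

Fix the least $g$ with $\|v^{(g)}\|\ge R\sqrt g$. Then $2\le g\le\lceil4\sqrt R\,\ell\rceil$. Comparing coefficients in $\cosh\psi\cdot v=\chi$ shows that the coefficient of $\omega^{2g-2}$ in $v$ has modulus at most $1+2\|v^{(g-1)}\|$. By the minimality of $g$,
$$\|v^{(g)}\|\le1+3R\sqrt g\le4R\sqrt g .$$

*The matrix.* Let $W_0$ be the $2g\times2g$ lower triangular Toeplitz matrix of $e^\psi$. It has unit diagonal, and $W_0v^{(g)}=\chi^{(g)}+o^{(g)}$. By Lemma 1.1 its singular values lie in $[e^{-\pi\gamma/2},e^{\pi\gamma/2}]$. Since $\lambda-\pi\gamma\ge\lambda^2/2$, this interval is contained in the one in (d). The two vectors on the right have disjoint supports, so $\|o^{(g)}\|\le2\|v^{(g)}\|\le8R\sqrt g$.

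Only the bound on the entries of $o$ is missing. Replace each coordinate $j$ of odd degree by $1+\lfloor64(o^{(g)}_j)^2\rfloor$ consecutive coordinates, and keep each coordinate of even degree single. Let $U:\mathbb R^{2g}\to\mathbb R^m$ be the isometry that spreads each entry evenly over its copies. Set
$$W=I+U(W_0-I)U^T,\qquad v=Uv^{(g)},\qquad\chi=U\chi^{(g)},\qquad o=Uo^{(g)},$$
and let $E$ be the set of coordinates of even degree.

Because $W_0-I$ is strictly lower triangular, $W$ is unit lower triangular. It acts as $W_0$ on the range of $U$ and as the identity on the orthogonal complement. Thus (a)–(d) hold. Finally,
$$m\le2g+64\|o^{(g)}\|^2\le(2+4096R^2)g\le C\lambda^{-5}\Lambda.\qquad\square$$

## 3.3 The Embedding

Define a matrix $L$ of order $(2q+1)m$, and a linear map $Z$, by
$$L^{-1}=I\otimes W+B\otimes\frac{\chi v^T}{\|v\|^2},\qquad Z(\zeta)=\zeta\otimes\chi+(N_0\zeta)\otimes o .$$

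**Lemma 3.3** The matrix $L$ is unit lower triangular, with singular values in $[e^{-\lambda/2},e^{\lambda/2}]$. If a sweep of radius $\delta$ for $N_0$ takes $\zeta$ to $\zeta^+$, then the sweep of radius $\delta$ for $L$ takes $Z(\zeta)$ to $Z(\zeta^+)$. Furthermore,
$$LZ(\zeta)=(N_0\zeta)\otimes v,\qquad\|Z(\zeta^0)\|\le6\Delta\sqrt{3m}.$$

**Proof:** Since $B$ is strictly lower triangular, $L^{-1}$ is unit lower triangular. Its second term has norm at most $10/R=\lambda^2/8$, so (d) gives the bound on the singular values.

With $r=N_0\zeta$ we have $r+Br=\zeta$. Hence
$$L^{-1}(r\otimes v)=r\otimes(\chi+o)+Br\otimes\chi=Z(\zeta).$$

Let $\zeta^+=\zeta-\delta\sigma$ as in (2.1). Then $Z(\zeta^+)=Z(\zeta)-\delta Z(\sigma)$. We check (2.1) for $L$ at the coordinate $(k,i)$, where the new residual is $(N_0\zeta^+)_kv_i$.

- If $i\in E$, the entry of $Z(\sigma)$ is $\sigma_k\chi_i$. It lies in $\operatorname{Sgn}\big((N_0\zeta^+)_kv_i\big)$, because $\chi_i$ is the sign of $v_i$.
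- If $i\notin E$, the residual is zero. The entry of $Z(\sigma)$ is $(N_0\sigma)_ko_i$, which has modulus at most $8\cdot\frac18=1$.

The uniqueness in Proposition 2.2 identifies $Z(\zeta^+)$ as the result of the sweep.

Lastly, $N_0\zeta^0=\Delta(6,-36,-36,0,\dots,0)$. So $Z(\zeta^0)$ has at most $3m$ nonzero entries, each of modulus at most $6\Delta$. □

The map $Z$ is injective and $v_1\ge1$. Thus the lower bounds of Section 3.1, on the number of sweeps and on the residuals, also hold for $L$.

# 4 Worst-Case Theory

## 4.1 Basic Ingredients of the Proof

The lower bound comes from Section 3. The upper bound needs two facts. First, the sweep converges quickly if $N$ turns every vector through clearly less than a right angle. Second, when $\kappa=e^\lambda$, a group of $p$ consecutive blocks turns vectors through at most about $(\lambda/\pi)\ln p$.

This angle reaches $\pi/2$ when $p$ is of order $\Lambda$. Up to powers of $\lambda$, that is also the size of the amplifier, which is why the two bounds meet.

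## 4.2 Technical Lemmas

**Lemma 4.1** Let $K=\Omega N$, where $\Omega$ is block diagonal and each of its $M$ blocks is a positive multiple of the identity. Suppose $\sigma^TK\sigma\ge\mu\|\sigma\|^2$ for all $\sigma$, with $\mu>0$. Then sweeps of radius $\delta$ carry $z$ to zero in at most
$$1+\frac{\sqrt M\,\|K\|\,\|z\|}{\mu\delta}$$
iterations.

**Proof:** Let $V(z)=\sum_k\|(Kz)_k\|$, so that $V(z)\le\sqrt M\|K\|\|z\|$. In (2.1) we also have $\sigma_k\in\operatorname{Sgn}(Kz^+)_k$. Therefore
$$V(z^+)=\sigma^TKz^+=\sigma^TKz-\delta\,\sigma^TK\sigma\le V(z)-\delta\mu\|\sigma\|^2 .$$
If $z^+\ne0$, some $\sigma_k$ is a unit vector. So every sweep but the last lowers $V$ by at least $\delta\mu$. □

**Lemma 4.2** Let $L$ be block lower triangular with $p$ blocks and singular values in $[e^{-\lambda/2},e^{\lambda/2}]$, and let $N=(\operatorname{diag}L)^{-1}L$. Then the singular values of $N$ lie in $[e^{-\lambda},e^\lambda]$. For $y\ne0$, the angle between $y$ and $N^Ty$ is at most
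$$\lambda\Big(\frac{\ln p}{\pi}+2\Big).$$

**Proof:** The diagonal blocks of $L$ and their inverses are submatrices of $L$ and $L^{-1}$. This gives the first assertion.

*A multiplier bound.* For symmetric $X$, let $\operatorname{skw}X$ be the skew-symmetric matrix with blocks $\operatorname{sgn}(k-l)X_{kl}$. We claim, following [11], that
$$\|\operatorname{skw}X\|\le\frac{2\ln p+4}{\pi}\|X\|.\tag{4.1}$$
Put $\theta_j=(2j-1)\pi/p$ for $j=1,\dots,p$. For $k\ge1$,
$$\cot(\theta/2)\sin k\theta=1+2\sum_{0<l<k}\cos l\theta+\cos k\theta .$$
Averaging over the $\theta_j$ gives $\operatorname{sgn}k=p^{-1}\sum_j\cot(\theta_j/2)\sin k\theta_j$ for $|k|<p$.

Hence $\operatorname{skw}X$ is the entrywise imaginary part of $p^{-1}\sum_j\cot(\theta_j/2)E_jXE_j^*$, where the unitary matrix $E_j$ multiplies block $k$ by $e^{ik\theta_j}$. Now (4.1) follows from
$$\frac1p\sum_j|\cot(\theta_j/2)|\le\frac4\pi\sum_{j\le p/2}\frac1{2j-1}\le\frac{2\ln p+4}\pi .$$

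*A path from $I$ to $L$.* Let $X_0=\log(LL^T)$, so that $\|X_0\|\le\lambda$. On the orthogonal group, solve
$$U_t'=\tfrac12U_t\operatorname{skw}X_t,\qquad X_t=U_t^TX_0U_t,\qquad U_0=I .$$
The matrix $L_t=e^{tX_0/2}U_t$ satisfies
$$L_t'=L_tY_t,\qquad Y_t=\tfrac12(X_t+\operatorname{skw}X_t).$$
Since $Y_t$ is block lower triangular, so is $L_t$.

We have $L_1L_1^T=LL^T$. So $L^{-1}L_1$ is orthogonal and block lower triangular, hence block diagonal. Replacing $L$ by $L_1$ thus conjugates $N$ by an orthogonal matrix, and we may assume $L=L_1$.

Let $D_t=\operatorname{diag}L_t$. Then $D_t'=D_t\operatorname{diag}Y_t$. By (4.1),
$$\|\operatorname{diag}Y_t\|\le\frac\lambda2,\qquad\|Y_t\|\le\lambda\Big(\frac12+\frac{\ln p+2}\pi\Big).$$
Write $y=D_1^Tx$, so that $N^Ty=L_1^Tx$. The curves $D_t^Tx$ and $L_t^Tx$ both start at $x$. Their angular speeds are at most $\|\operatorname{diag}Y_t\|$ and $\|Y_t\|$. Adding the two bounds proves the lemma. □

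## 4.3 The Slowdown Theorems

**Theorem 4.1** $\ 2^{M-1}\le S(M,\infty)\le2^M-1$.

**Proof:** Let $T_k$ be the first time at which $z_1,\dots,z_k$ all vanish, with $T_0=0$. At time $T_{k-1}$ we have $\|z_k\|\le\delta(D+T_{k-1})$, and afterwards the target of $z_k$ is zero. Thus $T_k\le2T_{k-1}+\lceil D\rceil$, which gives the upper bound.

For the lower bound, take $\delta=1$ and an integer $D\ge2$. Put $t_1=D$ and $t_{k+1}=2(t_k-1)$. Use the equations $z_1=0$ and $z_{k+1}-t_Mz_k=0$, and start at $(D,0,\dots,0)$.

We claim that after sweep $i\geq1$ the unknown $z_k$ is a positive integer if $i<t_k$, and zero otherwise. This is clear for $k=1$. If it holds for $k$, then $z_{k+1}$ rises by one in each of the first $t_k-1$ sweeps and returns to zero in as many more. So $T=t_M=2+2^{M-1}(D-2)$. Now let $D\to\infty$. □

**Theorem 4.2** For all $0<\lambda\le1$ and $M\ge1$,
$$c\lambda^5\,\frac M\Lambda-\frac C\lambda\ \le\ \ln S(M,e^\lambda)\ \le\ \frac C\lambda\Big(\frac M\Lambda+1\Big).$$
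In particular, $S(M,\kappa)$ grows exponentially with $M$ for every fixed $\kappa>1$.

**Proof:** *Lower bound.* Take $m$ from Lemma 3.2, so that $\ln m\le C/\lambda$. If $M<3m$, the bound follows from $S\ge1$.

Otherwise put $q=\lfloor(M-m)/(2m)\rfloor$. Extend the matrix $L$ of Lemma 3.3 to order $M$ by an identity block, whose unknowns start at zero. With $\delta=\Delta$, Lemmas 3.1 and 3.3 give $T>(3/2)^q$ and $\lceil D\rceil\le12\sqrt m$. Hence
$$\ln S\ge\frac M{5m}-\frac C\lambda\ge c\lambda^5\frac M\Lambda-\frac C\lambda .$$

*Upper bound.* Put $p=\lfloor e^{-3\pi}\Lambda\rfloor$. If $p=0$, then $\Lambda<e^{3\pi}$ and Theorem 4.1 suffices.

Otherwise scale $A$ so that its singular values lie in $[e^{-\lambda/2},e^{\lambda/2}]$. Divide the blocks into $\lceil M/p\rceil$ consecutive groups of at most $p$ blocks. For a group $I$, the matrices $L_{II}$ and $L_{II}^{-1}$ are submatrices of $L$ and $L^{-1}$, so Lemma 4.2 applies to $L_{II}$. The angle in that lemma is at most $\pi/2-\lambda$. Therefore
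$$\sigma^TN_{II}\sigma\ge e^{-\lambda}\sin\lambda\,\|\sigma\|^2,\qquad\|N_{II}\|\le e^\lambda .$$

Let $T_j$ now be the first time at which the first $j$ groups vanish. At time $T_{j-1}$, group $j$ has norm at most $\delta(D+\sqrt p\,T_{j-1})$. From then on it follows (2.1) with the matrix $N_{II}$. By Lemma 4.1,
$$T_j+\lceil D\rceil\le\Big(2+\frac{pe^{2\lambda}}{\sin\lambda}\Big)\big(T_{j-1}+\lceil D\rceil\big).$$
The logarithm of the factor is at most $C/\lambda$. The number of groups is at most $2e^{3\pi}M/\Lambda+1$. This proves the bound. □

## 4.4 The Threshold

**Corollary 4.1** Fix $a>0$ and let $\kappa=\exp(a/\ln M)$. As $M\to\infty$:

- if $a<\pi^2/2$, then $S(M,\kappa)=O(\sqrt M)$;
- if $a=\pi^2/2$, then $S(M,\kappa)\le M^{O(1)}$;
- if $a>\pi^2/2$, then $S(M,\kappa)=\exp\big(M^{1-\pi^2/(2a)+o(1)}\big)$.

**Proof:** Here $\Lambda=M^{\pi^2/(2a)}$, so Theorem 4.2 gives the last two cases. In the first case, apply Lemma 4.2 with $p=M$. The angle is at most $a/\pi+o(1)$, which stays below $\pi/2$. Lemma 4.1 then applies with $\|N\|/\mu$ bounded. □

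# 5 Trust Region Updating and the Order of Equations

## 5.1 Removing the Cap on the Radius

On a linear system only $\delta_{\max}$ stops the radius from growing, so one may suspect that the cap causes the slowdown. We now show that a vanishingly small nonlinearity can take its place.

**Theorem 5.1** Fix $\kappa>1$ and $\eta_1,\eta_2,\beta$. Let $\alpha_1=1/2$, $\alpha_2=2$, $\delta_{\min}\le2$ and $4\le\delta_{\max}\le\infty$, and let the initial radius be $4$. There are $c,C>0$, depending only on $\kappa$, such that for all large $M$ there exist a smooth map $F:\mathbb R^M\to\mathbb R^M$ with the unique root $0$, and a point $x_0$ with $\|x_0\|\le C$, having these properties.

1. The singular values of $F'(x)$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$ for all $x$, and
$$\|F'(x)-F'(y)\|\le C\min\{M^{-1/2},\ \|x-y\|/M\}.$$
2. With one equation per block, Algorithm 1.1 has $\max_k|F_k(x)|\ge1/2$ for at least $e^{cM}$ iterations.
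3. With a single block, it brings $\|F\|$ below any fixed tolerance in a number of iterations bounded independently of $M$.

**Proof:** Apply Section 3 with $\lambda=\frac12\min\{\ln\kappa,1\}$, $\Delta=4$, and the largest $q$ with $(2q+1)m\le M-1$. Extend $L$ by an identity block to order $M-1$. Let $z^0$ be $Z(\zeta^0)$ extended by zeros, and put $h=\|Lz^0\|=\|N_0\zeta^0\|\|v\|$. Neither $h$ nor $\|z^0\|$ depends on $M$.

Let $t(z)$ be the average, over $j>q/2$, of the first coordinate of the group that replaces $w_j$. Then $\|\nabla t\|\le(2/q)^{1/2}$. By Lemmas 3.1 and 3.3, $t$ acts as a clock. After any sweeps from $z^0$ with radii at most $4$ and sum $\tau$,
$$t(z)=\tau\quad\text{provided that}\quad\tau\le4\big(3+(3/2)^{q/2}\big).\tag{5.1}$$

Fix a smooth function $\varphi$ of period $5$ that vanishes near $0$, $1$ and $3$, and equals $1$ at $2$ and $4$. For $x=(\xi,z)$ define
$$F(\xi,z)=\big(\xi+h\varphi(t(z)),\ Lz\big),\qquad x_0=(0,z^0).$$
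The only root is $0$. The nonlinear term has gradient $O(M^{-1/2})$ and Hessian $O(M^{-1})$, which proves property 1.

For property 2, consider the normalized merit function
$$\Phi=\frac{P}{\rho_1\cdots\rho_{M-1}}=\sum_k\frac{F_k^2}{\rho_1\cdots\rho_{k-1}} .$$
Its value at the current iterate starts at $h^2$. It does not increase when a step is accepted or when a penalty parameter is raised.

Suppose the current iterate has $\xi=0$ and $t\equiv0,1$ or $3\pmod5$. Then $F_1=0$ and $\nabla F_1=(1,0,\dots,0)$. So the first substep vanishes, and the others form the linear sweep for $L$. Let $t_+$ be the value of $t$ at the trial point.

- If $t_+\equiv0,1$ or $3$, all the models are exact. Then $ared=pred>0$, the step is accepted, and the radius doubles, subject to the cap.
- If $t_+\equiv2$ or $4$, then $F_1=h$ at the trial point, so $\Phi\ge h^2$ there. Then $ared\le0<pred$, the step is rejected, and the radius is halved.

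As long as (5.1) applies, the algorithm therefore repeats the following cycle, with $t$ counted from the start of the cycle.

| current $t$ | 0 | 0 | 0 | 1 | 3 | 3 |
|---|---|---|---|---|---|---|
| radius | 4 | 2 | 1 | 2 | 4 | 2 |
| $t_+$ | 4 | 2 | 1 | 3 | 7 | 5 |
| accepted | no | no | yes | yes | no | yes |

Each cycle advances $t$ by $5$ and restores the radius $4$. The cycles thus last at least $(3/2)^{q/2}\ge e^{cM}$ iterations. The largest residual is at least $1/2$ throughout, by Sections 3.1 and 3.3.

For property 3, put $\epsilon=\sup_{x,y}\|F'(x)F'(y)^{-1}-I\|=O(M^{-1/2})$. A one-block step has the form $s=-\theta F'(x)^{-1}F(x)$ with $0<\theta\le1$, and
$$\|F(x+s)-(1-\theta)F(x)\|\le\epsilon\theta\|F(x)\| .$$
Since $pred\ge\theta\|F(x)\|^2$, we get $ared/pred\ge1-3\epsilon\geq\eta_2$ for large $M$. So every step is accepted and the radius stays at least $4$. A truncated step lowers $\|F\|$ by at least $4(1-\epsilon)\kappa^{-1/2}$, and a full step multiplies it by at most $\epsilon$. Since $\|F(x_0)\|=h$, property 3 follows. □

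## 5.2 Order of Equations

**Theorem 5.2** For each $\kappa$ there is a constant $C(\kappa)$ with the following property. The rows of any $n\times n$ matrix $A$ with condition number at most $\kappa$ can be ordered so that, with one equation per block and a constant radius,
$$T\le1+C(\kappa)\sqrt n\,D$$
for every starting point and every radius.

**Proof:** Call a positive definite matrix $G$ *$x$-balanced* if $EGE$ has its spectrum in $[1,1+x]$ for some positive diagonal matrix $E$. The matrix $AA^T$ is $x_0$-balanced with $x_0=\kappa^2-1$.

*One splitting.* Let $G$ have order at least two and be $x$-balanced, with $x\le x_0$. We may assume $E=I$. The off-diagonal parts of $G$ and $G^{-1}$ have norms at most $x$ and $x/(1+x)$.

Apply Theorem 1.1 to both parts, with $\eta=1/(12\kappa^2)$, and take a common refinement with at least two sets. There are at most $r=r(\kappa)$ sets. For each set $I$,
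$$G_{II}\preceq(1+\eta x)D_1,\qquad(G^{-1})_{II}\preceq(1+\eta x)D_2,$$
where $D_1$ and $D_2$ are the diagonals of the left-hand sides.

Let $\Sigma$ be the Schur complement on $I$ after any set of other indices has been eliminated. Its quadratic form is a partial minimum of that of $G$, so
$$((G^{-1})_{II})^{-1}\preceq\Sigma\preceq G_{II}.$$
By Lemma 1.2, the spectrum of $D_2^{1/2}\Sigma D_2^{1/2}$ lies between $(1+\eta x)^{-1}$ and $(1+\eta x)(1+x/4)$. The ratio of these bounds is at most $1+x/2$. So $\Sigma$ is $x/2$-balanced.

*The order.* List the sets in any order. Within each set, repeat the splitting on the Schur complement left by the preceding sets. Continue down to single indices. This defines a tree of intervals and an order of the rows.

Let $L$ be the Cholesky factor of $AA^T$ in this order. For an interval $I$ at depth $d$, the matrix $L_{II}L_{II}^T$ is the associated Schur complement. It is therefore $x_d$-balanced, with $x_d=2^{-d}x_0$.

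Scale the rows of $L_{II}$ to obtain $L'$ such that $G'=L'L'^T$ has spectrum in $[1,1+x_d]$. The diagonal entries of $L'$ are at least one. For any cut of $I$ into an initial and a final segment,
$$\|L'_{21}\|=\|G'_{21}(L'_{11})^{-T}\|\le x_d/2 .$$
The same bound holds for the corresponding corner of $N_{II}=(\operatorname{diag}L')^{-1}L'$. So the part of $N_{II}$ that links different children of $I$ has norm at most $rx_d/2$. Taking direct sums over the intervals of each depth,
$$N=I+\sum_{d\ge0}N^{(d)},\qquad\|N^{(d)}\|\le rx_d/2 .$$

*The weights.* Choose $d_0=d_0(\kappa)$ with $rx_{d_0}\le1/2$. The intervals at depth $d_0$, together with the shallower leaves, form at most $p=r^{d_0}$ consecutive groups. With respect to these groups, $\sum_{d\ge d_0}N^{(d)}$ is block diagonal, with norm at most $1/2$. The remaining sum $N'=\sum_{d<d_0}N^{(d)}$ is strictly block lower triangular, with norm at most $r\kappa^2$.

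Let $\Omega$ multiply the $j$-th group by $\vartheta^{2j}$, where $\vartheta=1/(8r\kappa^2)$. Each block subdiagonal of $N'$ has norm at most $\|N'\|$, so
$$\|\Omega^{1/2}N'\Omega^{-1/2}\|\le\sum_{s\ge1}\vartheta^sr\kappa^2\le\tfrac14 .$$
It follows that
$$\sigma^T\Omega N\sigma\ge\tfrac14\,\sigma^T\Omega\sigma\ge\tfrac14\vartheta^{2p}\|\sigma\|^2,\qquad\|\Omega N\|\le1+r\kappa^2 .$$
Lemma 4.1 completes the proof. □

The theorem fails for blocks of unrestricted size. Take the direct sum of $M!$ copies of a slow system from Theorem 4.2, and distribute the equations of each copy among the $M$ blocks by a different permutation. Whatever order of the blocks is chosen, one copy is processed in its slow order. Start in that copy, with the other copies at their solutions.

# 6 Applications and Conclusions

## 6.1 Applications

The lower bounds carry over to the multilevel algorithm for equality constrained optimization [2, Algorithm 3.2]. Use our equations as the constraints, add one unknown that starts at zero, and minimize its square. The last substep is then always zero.

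The examples also show what to change. Later blocks spend many sweeps following targets computed from earlier blocks that have not yet been solved. Suppose instead that each sweep ends after its first truncated substep. On problem LIN, every substep taken then has target zero, so $\sum_k\|z_k\|$ falls by at least $\delta$ in every sweep but the last. This gives $T\le1+\sqrt M\,D$ for every condition number. The skipped blocks no longer satisfy the Fraction of Cauchy Decrease condition, so the modified method lies outside the theory of [2].

## 6.2 Open Questions

The bounds of Theorem 4.2 differ by powers of $\lambda$, and we have not determined the correct power. We have assumed a common radius for all blocks, as in the analysis of [2]. Our upper bounds concern linear systems only.

## 6.3 Summary

At a fixed radius, dividing a linear system into $M$ blocks can multiply the number of trust region iterations by about $2^M$, and never by more. No fixed bound $\kappa>1$ on the condition number prevents exponential growth. The change from polynomial to superpolynomial growth takes place at $\ln\kappa=\pi^2/(2\ln M)$.
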